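# A Chain Rule for Learning with Deep Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the generalization gap of a cascade of predictors is at most $O(\log m)$ times the sum of the empirical Rademacher complexities of its stages, plus the usual confidence term, where $m$ is the sample size. Each stage is counted once, and its complexity is measured *only on the training inputs that the learned cascade sends to it*. The bound holds uniformly over all cascades, for arbitrary families of deterministic or randomized stages, with a constant independent of the depth. We also prove that the factor $\log m$ is optimal. It disappears when complexities are measured by entropy integrals or empirical VC-dimensions, and when the training error is zero. The results apply to decision trees with rich node families, cascades of SVMs, hierarchical mixtures of experts and stochastic networks.

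**Keywords:** decision trees, cascades, Rademacher complexity, learning theory.

## 1 Introduction

A cascade processes its input in stages, and the answers of earlier stages determine what later stages see. Decision trees are the standard example. The purpose of such a model is to give each stage an easy task: the points reaching a node may be few, or of low dimension, even when the whole sample is neither.

DeSalvo, Mohri and Syed [8] asked whether the nodes and leaves of a cascade can be drawn from complex families without overfitting. They showed that a complex leaf is harmless if few points reach it. Their explicit bound, however, measures every family on the *entire* sample, and charges a node again for each leaf below it. It cannot detect that routing has made a task easier. Can each node be charged once, and only for its complexity on the points it receives?

This paper shows that it can. Let $G_v$ be the family of binary functions used at node $v$, and let $S_v$ be the $m_v$ training points that the cascade $f$ sends to $v$. With probability at least $1-\delta$, every cascade $f$ on a given tree satisfies

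$$
|R(f)-\widehat R_S(f)|\le C\log(2m)\sum_v \frac{m_v}{m}\,\widehat{\mathfrak R}_{S_v}(G_v)+C\sqrt{\frac{\log(4/\delta)}{m}}, \tag{1}
$$

where $C$ is a universal constant. The sum is what one would pay if each node's region were fixed in advance and the nodes were analysed as unrelated learning problems. Learning all the regions from the same sample therefore costs one factor $\log m$, whatever the depth. We show that this factor cannot be improved.

There are three obstacles to (1). First, $S_v$ is selected after seeing the data and is not an i.i.d. sample. Second, earlier nodes can hide the complexity of a later one, by diverting the training points that would reveal it while letting test points through. Third, an induction that loses even a constant factor per node is exponential in the depth.

Our proof builds a *shadow cascade* from noisy observations of the learned one. The shadow abandons any input that is unlikely, given the observations so far, to be a training input of the current stage. On the remaining inputs, an averaging argument controls the complexity of the stage. An input can be abandoned only once, so the losses do not compound.

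Several guarantees for decision trees depend on how the sample is distributed over the leaves, notably those of Golea et al. [10], Mansour and McAllester [16], Scott and Nowak [20], and DeSalvo and Mohri [7]. They measure the node families by VC-dimensions, code lengths or full-sample Rademacher complexities. Other results treat particular families, such as axis-parallel questions [14, 24] or hyperplanes with node-wise margins [21]. Yoon et al. [25] use Rademacher complexities on leaf subsamples, but for the predictors and not for the families of questions.

Our result is also a chain rule for composite classes. The chain rules of Maurer [18] and of Chu and Raginsky [5] require Lipschitz stages and lose a constant factor at each composition. Fathollah Pour and Ashtiani [9] compose randomized classes through uniform covering numbers, which are worst-case over inputs. Asadi and Abbe [1] and Wei and Ma [23] give layer-wise bounds for neural networks, the latter using Lipschitz constants observed on the training set. To our knowledge, no earlier bound of the form (1) was known for arbitrary families.

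The proof uses information measures on a double sample and their combination with chaining, ideas due to [2, 3, 22, 26]. Other borrowed tools are credited where they appear.

Section 2 defines the model. Section 3 proves the general guarantees, and Section 4 specializes them to deep cascades. Section 5 proves the lower bound.

## 2 Preliminaries

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. Fix a finite alphabet $\Sigma$ and a number of stages $T$. Neither $|\Sigma|$ nor $T$ appears in our constants. The letters $C,c$ denote positive universal constants that may change from line to line. We take $\delta\in(0,1)$, write $\lambda=\log(4/\delta)$, and assume as usual that suprema are measurable.

For $t\in[1,T]$, let $\mathcal Q_t$ be a family of maps $q$ that assign a distribution $q(\cdot\mid z,u)$ on $\Sigma$ to each point $z$ and each *history* $u\in\Sigma^{t-1}$. A *cascade* is a tuple $f=(q_1,\dots,q_T)\in\prod_t\mathcal Q_t$. On input $z$, its first answers form the string $u$ with probability

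$$
P_f(u\mid z)=\prod_{t\le |u|}q_t(u_t\mid z,u_{<t}).
$$

Given a fixed loss $\ell\colon\mathcal Z\times\Sigma^T\to[0,1]$, we set

$$
L_f(z)=\sum_{u\in\Sigma^T}P_f(u\mid z)\,\ell(z,u),\qquad R(f)=\mathbb E_{z\sim\mathcal D}L_f(z),\qquad \widehat R_S(f)=\frac1m\sum_{i=1}^mL_f(z_i).
$$

The *local set* of stage $t$ records how its family behaves on the inputs that $f$ supplies to it on the training sample:

$$
V_t(f,S)=\Big\{\Big(\sqrt{P_f(u\mid z_i)\,q(b\mid z_i,u)}\Big)_{i\le m,\ u\in\Sigma^{t-1},\ b\in\Sigma}\ :\ q\in\mathcal Q_t\Big\}.
$$

If the stages are deterministic, each $z_i$ has a single history. Then $V_t(f,S)$ is just the set of one-hot answer vectors of $\mathcal Q_t$ on these $m$ inputs.

Throughout, $\xi$ is a vector of independent uniform signs. For a bounded $V\subset\mathbb R^n$, let $r(V)=\mathbb E\sup_{v\in V}\langle\xi,v\rangle$. Let $N(V,a)$ be the least number of cells of Euclidean diameter at most $a$ that partition $V$, and define

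$$
\mathcal J(V)=\int_0^\infty\!\sqrt{\log N(V,a)}\,da,\qquad \kappa_\theta(V)=\inf_{a>0}\big[\log N(V,a)+\theta^2a^2\big],
$$

$$
\gamma(V)=\inf\Big[\log N+\max_k\operatorname{diam}(V^k)^2+\max_k r(V^k)\Big].
$$

The last infimum is over finite partitions $V^1,\dots,V^N$ of $V$. All these quantities are monotone in $V$, and $\kappa_1\le\gamma\le\kappa_1+r$.

We use the following known results.

- **Contraction** [15, 19]. Suppose $|\varphi_i(g)-\varphi_i(g')|\le\|w_i(g)-w_i(g')\|$ for all $i,g,g'$, and let $w(g)$ be the concatenation of the vectors $w_i(g)$. Then, for any bounded $F$,
$$\mathbb E\sup_g[\langle\xi,\varphi(g)\rangle+F(g)]\le\mathbb E\sup_g[\sqrt2\langle\xi,w(g)\rangle+F(g)].$$
The factor $\sqrt2$ can be omitted if the $w_i$ are scalars. The term $F$ is allowed because the proofs treat one index at a time, with the other terms arbitrary.
- **Minoration** (Talagrand; see [4, Theorem 2.7]). If $V\subseteq[0,1]^n$ contains $N$ points at mutual distance at least $a$, then $r(V)\ge C_0^{-1}\min(a\sqrt{\log N},a^2)$, with $C_0$ universal.
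- **Concentration** (Talagrand; see [4, Theorem 2.5]). The variable $\sup_{v\in V}\langle\xi,v\rangle$ is subgaussian about its mean, with parameter $C\sup_{v\in V}\|v\|$.
- **Dudley's bound** [15]. $r(V)\le C\mathcal J(V)$.
- **Gaussian channel** [11]. Let $Y=\theta W+G$, with $G$ standard Gaussian and independent of $W$. For any fixed $y$, the mutual information satisfies
$$\tfrac{\theta^2}{2}\,\mathbb E\|W-\mathbb E[W\mid Y]\|^2\le I(W;Y)\le\tfrac{\theta^2}{2}\,\mathbb E\|W-y\|^2. \tag{2}$$

## 3 Data-dependent Learning Guarantees

### 3.1 Main bound

Our main result is Theorem 1. In its simplest form, it says that with probability at least $1-\delta$, every cascade satisfies

$$
|R(f)-\widehat R_S(f)|\le\frac{C\log(2m)}{m}\sum_{t=1}^T r\big(V_t(f,S)\big)+C\sqrt{\frac\lambda m}.
$$

Nothing is assumed about the families on histories that $f$ does not produce on $S$. The full statement keeps the scales separate, which can give bounds much smaller than this sum. For an integer $J\ge0$, let

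$$
\Gamma_J(V)=\gamma(V)+\sum_{j=1}^J2^j\kappa_{2^{-j}}(V).
$$

**Theorem 1.** *With probability at least $1-\delta$, for all cascades $f$ and all integers $J\ge0$ with $4^J\le m$,*

$$
|R(f)-\widehat R_S(f)|\le C\Big[2^{-J}+\frac{2^J\lambda}{m}+\frac1m\sum_{t=1}^T\Gamma_J\big(V_t(f,S)\big)\Big].
$$

The proof occupies Sections 3.2 to 3.4.

### 3.2 Three lemmas

The first lemma prevents errors from compounding with depth. Consider a finite rooted tree. A *walk* $q$ assigns to each internal node $u$ a distribution $q(\cdot\mid u)$ on its children. For walks $q,q',\hat q$, let $P,P',\widehat P$ be the probabilities of reaching each node, and write

$$
H^2(P,P')=\sum_{u\text{ leaf}}\big(\sqrt{P(u)}-\sqrt{P'(u)}\big)^2,\qquad 
d_{\widehat P}(q,q')^2=\sum_{u\text{ internal}}\widehat P(u)\big\|\sqrt{q(\cdot\mid u)}-\sqrt{q'(\cdot\mid u)}\big\|^2 .
$$

Part (a) below is a form of the Hellinger chain rule of Jayram [13].

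**Lemma 1.** *(a) $H^2(P,P')\le10\,d_P(q,q')^2$.*

*(b) For any function $\ell$ from the leaves to $[0,1]$,*
$$|\mathbb E_P\ell-\mathbb E_{P'}\ell|\le7\,d_{\widehat P}(q,q')+40\,d_{\widehat P}(q,\hat q)^2.$$

*Proof.* (a) Replacing a node $u$ by its children increases the sum of $(\sqrt P-\sqrt{P'})^2$ by exactly
$$\sqrt{P(u)P'(u)}\,\big\|\sqrt{q(\cdot\mid u)}-\sqrt{q'(\cdot\mid u)}\big\|^2.$$
Cut the tree at the first nodes where $P'>4P$. The internal nodes of the cut tree satisfy $\sqrt{PP'}\le2P$, so $H^2\le2d_P(q,q')^2$ on the cut tree. The original leaves below a cut node $u$ contribute at most $P(u)+P'(u)\le5(\sqrt{P'(u)}-\sqrt{P(u)})^2$. This proves (a).

(b) Cut the tree instead at the set $E$ of first nodes where $P>4\widehat P$. On $E$ we have $P\le4(\sqrt P-\sqrt{\widehat P})^2$. Applying (a) to the cut tree, with weights $\widehat P$, gives $P(E)\le40\,d_{\widehat P}(q,\hat q)^2$.

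The internal nodes of the cut tree satisfy $P\le4\widehat P$. By (a), the total variation distance between $P$ and $P'$ on its leaves is at most $H\le\sqrt{40}\,d_{\widehat P}(q,q')$. Couple the two walks so that, except with this probability, they reach the same leaf of the cut tree. Their losses are then equal unless that leaf is in $E$. □

The second lemma controls a set by the average complexity of its projections. We write $\mathcal W_U$ for the projection of $\mathcal W$ on a set $U$ of coordinates. Part (a) uses Shearer's argument [6].

**Lemma 2.** *Let $\mathcal W\subset\mathbb R^n$ be finite, and let $U$ be a random set that contains each coordinate with probability at least $1/8$.*

*(a) For any distribution of $W$ on $\mathcal W$, $\ I(W;\theta W+G)\le8\,\mathbb E_U\kappa_\theta(\mathcal W_U)$.*

*(b) For any $y$, $\ \mathbb E\max_{w\in\mathcal W}\big[14\langle\xi,w-y\rangle-\|w-y\|^2\big]\le C\,\mathbb E_U\gamma(\mathcal W_U)$.*

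*Proof.* (a) Let $Y=\theta W+G$ and fix $U$. The coordinates of $Y$ are independent given $W$, and conditioning reduces entropy. Hence
$$I(W;Y_U)\ge\sum_{i\in U}I(W;Y_i\mid Y_{<i}).$$
Averaging over $U$ gives $I(W;Y)\le8\,\mathbb E_UI(W;Y_U)$. Partition $\mathcal W_U$ into $N$ cells of diameter at most $a$. Revealing the cell of $W_U$ and applying (2) within it gives $I(W;Y_U)\le\log N+\theta^2a^2/2$.

(b) By scalar contraction, multiplying $\xi_i$ by $8\Pr[i\in U]\ge1$ can only increase the left side. By Jensen's inequality, the left side is therefore at most
$$\mathbb E_U\,\mathbb E\max_{w\in\mathcal W_U}\big[112\langle\xi,w-y_U\rangle-\|w-y_U\|^2\big].$$
Fix $U$, and partition $\mathcal W_U$ into $N$ cells with diameter at most $a$ and with $r\le b$. Pick a point $w_k$ in cell $k$. In that cell, $\|w-y_U\|^2\ge\frac12\|w_k-y_U\|^2-a^2$. So the maximum is at most $a^2+\max_kX_k+112\max_kX'_k$, where
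$$X_k=112\langle\xi,w_k-y_U\rangle-\tfrac12\|w_k-y_U\|^2,\qquad X_k'=\max_{w\text{ in cell }k}\langle\xi,w-w_k\rangle .$$
Since $\mathbb E\exp(X_k/112^2)\le1$, we have $\mathbb E\max_kX_k\le112^2\log N$. By concentration, $\mathbb E\max_kX'_k\le b+Ca\sqrt{\log N}$. The total is at most $C(\log N+a^2+b)$. □

The third lemma is a special case of Marton's coupling [17].

**Lemma 3.** *Let $\sigma$ be uniform on a subset of $\{\pm1\}^m$ of size $2^me^{-\Lambda}$. Let $M$ be any random element, and put $B=\Lambda+I(\sigma;M)$.*

*(a) $\mathbb E\|\mathbb E[\sigma\mid M]\|^2\le2B$.*

*(b) There is a uniform sign vector $\xi$, independent of $M$, such that $\mathbb E\langle\sigma-\xi,\varphi\rangle\le2\sqrt{2B\,\mathbb E\|\varphi\|^2}$ for every vector $\varphi$ determined by $(\sigma,M)$.*

*Proof.* Let $b_i=\mathbb E[\sigma_i\mid\sigma_{<i},M]$. The entropy of $\sigma$ given $M$ is $m\log2-B$. The chain rule and Pinsker's inequality give $\sum_i\mathbb Eb_i^2\le2B$, and (a) follows by Jensen's inequality.

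For (b), obtain $\xi_i$ by flipping $\sigma_i$, using a fresh coin, with probability $|b_i|/(1+|b_i|)$ if $\sigma_ib_i>0$ and probability zero otherwise. Then $\xi_i$ is uniform given $(M,\sigma_{<i},\xi_{<i})$, and $|\mathbb E[\sigma_i-\xi_i\mid\sigma,M]|\le2|b_i|$. The Cauchy–Schwarz inequality concludes the proof. □

### 3.3 Shadow cascades

Fix a double sample $Z=(z_{i,s})_{i\le m,\,s=\pm1}$, whose $2m$ entries we treat as distinct. A sign vector $\sigma$ selects the training sample $S_\sigma=(z_{i,\sigma_i})_i$. Set $\epsilon_z=-1$ for $z\in S_\sigma$ and $\epsilon_z=+1$ for the other entries.

Let $\sigma$ be uniform on a set $\Omega$ of size $2^me^{-\Lambda}$, and let $f=(q_1,\dots,q_T)$ be an arbitrary function of $\sigma$. Write $V_t=V_t(f,S_\sigma)$ and

$$
\mathcal K_\theta=\Lambda+\mathbb E\sum_t\kappa_\theta(V_t).
$$

For any $M$, Lemma 3(a) gives $\mathbb E\sum_z\mathbb E[\epsilon_z\mid M]^2\le4B$. Hence every $\psi\in\mathbb R^Z$ determined by $M$ satisfies

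$$
\mathbb E\sum_z\epsilon_z\psi_z\le2\sqrt{B\,\mathbb E\|\psi\|^2}. \tag{3}
$$

**Proposition 1.** *For each $\theta\in(0,1]$, there are a random message $M$ and a cascade $\hat f$ determined by $M$ such that:*

*(i) $B=\Lambda+I(\sigma;M)\le32\,\mathcal K_\theta$;*

*(ii) $\mathbb E\sum_z\big(\sqrt{L_f(z)}-\sqrt{L_{\hat f}(z)}\big)^2\le C\,\mathcal K_\theta/\theta^2$;*

*(iii) if $\theta=1$, then $\mathbb E\sum_z\epsilon_z\big(L_f(z)-L_{\hat f}(z)\big)\le C\big(\Lambda+\mathbb E\sum_t\gamma(V_t)\big)$.*

*Proof.* We may replace each $\mathcal Q_t$ by the finitely many values that $q_t$ takes, since this only shrinks $V_t$.

*Construction.* We build $M=(M_1,\dots,M_T)$ and $\hat f=(\hat q_1,\dots,\hat q_T)$ in order, and write $\widehat P=P_{\hat f}$. Before step $t$, the values $\widehat P(u\mid z)$ for $u\in\Sigma^{t-1}$ are determined by $M_{<t}$. Consider such a string $u$, all of whose proper prefixes are trusted for $z$. We call $u$ *trusted* for $z$ if

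$$
\Pr\Big[z\in S_\sigma\ \text{ and }\ P_f(u\mid z)\ge\tfrac14\widehat P(u\mid z)\ \Big|\ M_{<t}\Big]\ge\tfrac18, \tag{4}
$$

and *abandoned* for $z$ otherwise. For $q\in\mathcal Q_t$, define

$$
w_t(q)=\Big(\sqrt{\widehat P(u\mid z)\,q(b\mid z,u)}\Big)_{z\in Z,\ u\in\Sigma^{t-1}\text{ trusted for }z,\ b\in\Sigma}.
$$

Let $Y_t=\theta w_t(q_t)+G_t$, with fresh Gaussian noise $G_t$. Using fresh randomness, draw $\hat q_t$ from the conditional law of $q_t$ given $(M_{<t},Y_t)$. Set $M_t=(Y_t,\hat q_t)$.

*Information.* Condition on $M_{<t}$. Let $\sigma'$ be an independent draw from the conditional law of $\sigma$, and let $f'$ be its cascade. Let $U$ consist of the coordinates $(z,u,b)$ of $w_t$ for which $z\in S_{\sigma'}$ and $P_{f'}(u\mid z)\ge\widehat P(u\mid z)/4$. By (4), $U$ contains each coordinate with probability at least $1/8$.

The set $w_t(\mathcal Q_t)_U$ is obtained from $V_t(f',S_{\sigma'})$ by deleting some coordinates and multiplying each of the others by a number in $[0,2]$. This at most doubles diameters and Rademacher averages. Therefore

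$$
\begin{aligned}
\mathbb E_U\,\kappa_\theta(w_t(\mathcal Q_t)_U)&\le4\,\mathbb E[\kappa_\theta(V_t)\mid M_{<t}],\\
\mathbb E_U\,\gamma(w_t(\mathcal Q_t)_U)&\le4\,\mathbb E[\gamma(V_t)\mid M_{<t}].
\end{aligned} \tag{5}
$$

Let $I_t=I(\sigma;M_t\mid M_{<t})=I(w_t(q_t);Y_t\mid M_{<t})$. Lemma 2(a) and (5) give $I_t\le32\,\mathbb E\kappa_\theta(V_t)$. Summing over $t$ proves (i).

*Error on trusted strings.* Let $\mathcal T_z$ be the tree whose internal nodes are the strings trusted for $z$. Its leaves are the set $\mathcal A_z$ of abandoned strings, together with the strings of length $T$ whose proper prefixes are all trusted. Each cascade $g=(g_1,\dots,g_T)$ defines a walk on $\mathcal T_z$.

Write $w(g)=(w_1(g_1),\dots,w_T(g_T))$, and let $w^z(g)$ be its block of coordinates belonging to $z$. On $\mathcal T_z$ we have $d_{\widehat P}(g,g')=\|w^z(g)-w^z(g')\|$. Put $D_z=\|w^z(f)-w^z(\hat f)\|^2$. Given $(M_{<t},Y_t)$, the variables $q_t$ and $\hat q_t$ are i.i.d., so (2) gives

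$$
\mathbb E\sum_zD_z=\sum_t\mathbb E\|w_t(q_t)-w_t(\hat q_t)\|^2\le\frac4{\theta^2}\sum_tI_t\le\frac{4B}{\theta^2}. \tag{6}
$$

By Lemma 1(a), the squared Hellinger distance $H_z^2$ between $P_f$ and $\widehat P$ on the leaves of $\mathcal T_z$ is at most $10D_z$.

*Abandoned mass.* Let $\beta_{z,t}=\mathbb E[\epsilon_z\mid M_{<t}]$. An abandoned string of length $t-1$ is of the *first kind* if $\beta_{z,t}\le1/2$, and of the *second kind* otherwise. Its status is determined by $M_{<t}$.

For a string $u$ of the first kind, $\Pr[z\in S_\sigma\mid M_{<t}]\ge1/4$. Since (4) fails, $P_f(u\mid z)<\widehat P(u\mid z)/4$ with conditional probability at least $1/8$. Hence

$$
\widehat P(u\mid z)\le32\,\mathbb E\Big[\big(\sqrt{P_f(u\mid z)}-\sqrt{\widehat P(u\mid z)}\big)^2\ \Big|\ M_{<t}\Big].
$$

These strings are distinct leaves of $\mathcal T_z$. Summing over all lengths, their expected total $\widehat P$-mass is at most $32\,\mathbb EH_z^2$.

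The strings of the second kind have total $\widehat P$-mass at most one, and they exist only if $\max_t\beta_{z,t}>1/2$. By Doob's inequality, this event has probability at most $4\,\mathbb E\big[\mathbb E[\epsilon_z\mid M]^2\big]$. Combining the two kinds,

$$
\mathbb E\sum_z\widehat P(\mathcal A_z\mid z)\le320\,\mathbb E\sum_zD_z+16B.
$$

Let $\alpha_z=P_f(\mathcal A_z\mid z)+\widehat P(\mathcal A_z\mid z)$. Since $\alpha_z\le3\widehat P(\mathcal A_z\mid z)+2H_z^2$, (6) and (i) yield

$$
\mathbb E\sum_z(\alpha_z+D_z)\le C\,\mathcal K_\theta/\theta^2. \tag{7}
$$

On all of $\Sigma^T$, the squared Hellinger distance between $P_f(\cdot\mid z)$ and $\widehat P(\cdot\mid z)$ is at most $H_z^2+\alpha_z$. It bounds $(\sqrt{L_f(z)}-\sqrt{L_{\hat f}(z)})^2$, because $\sqrt{L_f(z)}$ is the norm of the vector $(\sqrt{P_f(u\mid z)\ell(z,u)})_u$. This proves (ii).

*The residual.* Let $\theta=1$. For a cascade $g$, let $L_g^\circ(z)$ be its expected loss on $\mathcal T_z$, with loss zero at abandoned leaves. Define the 7-Lipschitz function

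$$
\phi_z(y)=\min_{g'}\big[L^\circ_{g'}(z)+7\|y-w^z(g')\|\big].
$$

By Lemma 1(b), every $g$ satisfies

$$
L_g^\circ(z)-40\|w^z(g)-w^z(\hat f)\|^2\le\phi_z(w^z(g))\le L^\circ_g(z).
$$

Thus $\psi_z(g)=\phi_z(w^z(g))-\phi_z(w^z(\hat f))$ satisfies

$$
|L_f(z)-L_{\hat f}(z)-\psi_z(f)|\le\alpha_z+40D_z. \tag{8}
$$

Set $\varphi_i(g)=\psi_{z_{i,-1}}(g)-\psi_{z_{i,+1}}(g)$, so that $\sum_z\epsilon_z\psi_z(g)=\langle\sigma,\varphi(g)\rangle$. The maps $\varphi$ and $w$ are determined by $M$. Each $\varphi_i$ is $7\sqrt2$-Lipschitz in the two blocks of $w$ belonging to pair $i$, and $\|\varphi(f)\|^2\le98\sum_zD_z$. By (7), (8) and Lemma 3(b), the left side of (iii) is at most

$$
C\mathcal K_1+\mathbb E\langle\xi,\varphi(f)\rangle\le C\mathcal K_1+\mathbb E\max_g\big[\langle\xi,\varphi(g)\rangle-\|w(g)-w(\hat f)\|^2\big],
$$

where $\xi$ is independent of $M$. Apply vector contraction conditionally on $M$. Since $g$ ranges over a product of families, the maximum then splits over the stages, and the last expectation is at most

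$$
\sum_t\mathbb E\max_{q\in\mathcal Q_t}\big[14\langle\xi,w_t(q)-w_t(\hat q_t)\rangle-\|w_t(q)-w_t(\hat q_t)\|^2\big].
$$

By Lemma 2(b) and (5), this is at most $C\,\mathbb E\sum_t\gamma(V_t)$. Since $\kappa_1\le\gamma$, (iii) follows. □

### 3.4 Proof of Theorem 1

Keep the setting of Section 3.3. Apply Proposition 1 with $\theta=2^{-j}$ for $j=0,\dots,J$, independently given $\sigma$. Denote the messages by $M^j$ and the losses of the shadows by $L^j$, and put $k_j=\mathcal K_{2^{-j}}$. We decompose

$$
L_f=(L_f-L^0)+\sum_{j<J}(L^j-L^{j+1})+L^J.
$$

The first term is handled by (iii). For the middle terms, conditional independence gives $I(\sigma;M^j,M^{j+1})\le I(\sigma;M^j)+I(\sigma;M^{j+1})$. Since $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$, (ii) gives $\mathbb E\|L^j-L^{j+1}\|^2\le C4^j(k_j+k_{j+1})$. Hence, by (3) and (i),

$$
\mathbb E\sum_z\epsilon_z(L^j-L^{j+1})(z)\le C2^j(k_j+k_{j+1}).
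$$

In the same way, $\mathbb E\sum_z\epsilon_zL^J(z)\le C\sqrt{mk_J}\le C(2^Jk_J+2^{-J}m)$. Adding these bounds gives a universal constant $C_1$ such that

$$
m\,\mathbb E\big[\widehat R_{S_{-\sigma}}(f)-\widehat R_{S_\sigma}(f)\big]\le C_1\Big[2^{-J}m+2^J\Lambda+\mathbb E\sum_t\Gamma_J(V_t)\Big]. \tag{9}
$$

We now turn (9) into a uniform bound. Let $\lambda_J=\lambda+m4^{-J}$ and

$$
\pi_J(f,S)=\frac{C_1}m\Big[2^{-J}m+2^J\lambda_J+\sum_t\Gamma_J(V_t(f,S))\Big].
$$

For fixed $Z$ and $J$, let $\Omega$ be the set of $\sigma$ for which some $f$ satisfies $\widehat R_{S_{-\sigma}}(f)-\widehat R_{S_\sigma}(f)>\pi_J(f,S_\sigma)$. If $|\Omega|\ge2^me^{-\lambda_J}$, then $\Lambda\le\lambda_J$, and choosing such an $f$ for each $\sigma\in\Omega$ contradicts (9). So $|\Omega|<2^me^{-\lambda_J}$. Moreover,

$$\sum_{J:\,4^J\le m}e^{-\lambda_J}\le\frac\delta4\sum_{i\ge0}e^{-4^i}\le\frac\delta4.$$

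Average over an i.i.d. double sample. For independent samples $S,S'$, the probability that $\widehat R_{S'}(f)-\widehat R_S(f)>\pi_J(f,S)$ for some $f$ and $J$ is then at most $\delta/4$.

For fixed $f$, Chebyshev's inequality gives $\widehat R_{S'}(f)\ge R(f)-m^{-1/2}$ with probability at least $3/4$. Hence the probability that $R(f)-\widehat R_S(f)>\pi_J(f,S)+m^{-1/2}$ for some $f$ and $J$ is at most $\delta/3$. The same holds for the loss $1-\ell$. Since $m^{-1/2}\le2^{-J}$ and $2^J\lambda_J=2^J\lambda+2^{-J}m$, the theorem follows. □

### 3.5 Explicit bounds

The next lemma relates $\Gamma_J$ to more familiar quantities.

**Lemma 4.** *Let $V\subseteq[0,1]^n$ and $\theta\in(0,1]$. Then $\kappa_\theta(V)\le C\theta\,r(V)$, and*
$$\Gamma_J(V)\le C\min\big((J+1)\,r(V),\ \mathcal J(V)\big).$$

*Proof.* We may assume that $V$ has at least two points. Take a maximal $a$-separated subset, of size $N$, with $a^2=2C_0r(V)/\theta$. Since $a^2>C_0r(V)$, minoration forces $\log N\le C_0\theta r(V)/2$. As $N(V,2a)\le N$, the first claim follows. Together with $\gamma\le\kappa_1+r$, it gives $\Gamma_J\le C(J+1)r$.

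Next, let $e_k=\sqrt{\log N(V,2^k)}$, and let $k(\theta)$ be the least integer $k$ with $e_k\le\theta2^k$. If $k(\theta)=k$, then $\kappa_\theta/\theta\le2\theta4^k$ and $\theta<e_{k-1}/2^{k-1}$. The dyadic values $\theta$ with $k(\theta)=k$ thus contribute at most $16\cdot2^{k-1}e_{k-1}$ to $\sum_\theta\kappa_\theta/\theta$. The sum over $k$ is at most $32\mathcal J(V)$. Dudley's bound controls the remaining term $r(V)$. □

**Corollary 1.** *With probability at least $1-\delta$, the following hold for all $f$, with $V_t=V_t(f,S)$.*

*(a)*
$$|R(f)-\widehat R_S(f)|\le\frac Cm\sum_t\min\big(r(V_t)\log(2m),\ \mathcal J(V_t)\big)+C\sqrt{\frac\lambda m}.$$

*(b) Suppose $\log N(V_t,a)\le d_t\log(1+m_t/a^2)$ for all $t$ and $a>0$, where $d_t,m_t\ge0$ may depend on $f$ and $S$. Let $D=\sum_td_t$ and $\Delta=\sum_tm_t/m$. Then*
$$|R(f)-\widehat R_S(f)|\le C\sqrt{\frac{D\log(2+\Delta)+\lambda}{m}}.$$

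*Proof.* Part (a) is trivial if $\lambda>m$. Otherwise, choose $J$ with $4^J\le m/\lambda<4^{J+1}$ and apply Lemma 4.

For (b), let $A=D\log(2+\Delta)+\lambda$. We may assume $A\le m$ and discard the stages with $d_t=0$. Choose $J$ with $4^J\le m/A<4^{J+1}$. Taking $a^2=d_t/\theta^2$ gives
$$\kappa_\theta(V_t)\le d_t\big(1+\log(1+\theta^2m_t/d_t)\big).$$
By Dudley's bound on each cell, $\gamma(V_t)$ is at most $C$ times the right side at $\theta=1$. For $\theta=2^{-(J-i)}$, concavity shows that the sum of the right sides over $t$ is at most
$$D\big(1+\log(1+4^{i+1}\Delta A/D)\big)\le C(i+1)A.$$
Hence $\sum_t\Gamma_J(V_t)\le C\sum_{i\ge0}2^{J-i}(i+1)A\le C\sqrt{mA}$. □

### 3.6 Small training error

If a multiplicative slack on the training error is allowed, a single shadow suffices.

**Theorem 2.** *Fix $\eta\in(0,1]$. With probability at least $1-\delta$, every cascade satisfies*
$$R(f)\le(1+\eta)\widehat R_S(f)+\frac{C}{\eta m}\Big[\lambda+\sum_t\kappa_1\big(V_t(f,S)\big)\Big].$$

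*Proof.* Apply Proposition 1 with $\theta=1$. Put $A=\mathbb E\sum_zL_f(z)$ and $s=\eta/8$. By (ii), $\mathbb E\sum_zL_{\hat f}(z)\le2A+C\mathcal K_1$. Both $\mathbb E\sum_z|L_f(z)-L_{\hat f}(z)|$ and $\mathbb E\sum_z\epsilon_zL_{\hat f}(z)$ are then at most $C\sqrt{\mathcal K_1(A+\mathcal K_1)}$. The first bound follows from (ii) and Cauchy–Schwarz, and the second from (3) and $L_{\hat f}^2\le L_{\hat f}$. Therefore
$$\mathbb E\sum_z\epsilon_zL_f(z)\le sA+C\mathcal K_1/s.$$
Choosing $\Omega$ to be the set of violating sign vectors, as in Section 3.4, shows that with probability at least $1-\delta/4$, all $f$ satisfy
$$(1-s)\widehat R_{S'}(f)\le(1+s)\widehat R_S(f)+\frac C{sm}\Big[\lambda+\sum_t\kappa_1(V_t(f,S))\Big].$$
For fixed $f$, Chebyshev's inequality gives $\widehat R_{S'}(f)\ge R(f)-2\sqrt{R(f)/m}\ge(1-s)R(f)-1/(sm)$ with probability at least $3/4$. We conclude as before, using $(1+s)/(1-s)^2\le1+\eta$. □

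Since $\kappa_1\le Cr$, the Rademacher complexities enter this bound with no logarithmic factor. Under the hypothesis of Corollary 1(b), the sum is at most $\sum_td_t(1+\log(1+m_t/d_t))$, which gives a rate of nearly $1/m$.

## 4 Guarantees for Deep Cascades

### 4.1 Real-valued node functions

Fix $p$ families of real-valued functions on $\mathcal X$, each with an associated margin. A *deep cascade* $f$ is a binary tree in which every node $v$, internal or leaf, carries one of these families $G_v$, its margin $\rho_v>0$, and a function $g_v\in G_v$. Internal nodes route by the sign of $g_v$, and leaves predict its sign. In Sections 4.1 and 4.2, $R(f)$ is the classification error.

Let $S_v$ be the $m_v$ training points that reach $v$, and write $m_v\widehat{\mathfrak R}_{S_v}(G_v)=r(G_v|_{S_v})$. A point is a *margin error* if it is misclassified, or if $|g_v(x)|<\rho_v$ at some node of its path. Let $\widehat R_{S,\rho}(f)$ be the fraction of margin errors, and let $m_v^+$ count the points of $S_v$ that are not margin errors.

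As in [8], we may give up on parts of the tree. A *cut* $\mathcal C$ is a possibly empty set of nodes, none an ancestor of another. A node is *kept* if it is neither in $\mathcal C$ nor below a node of $\mathcal C$. Let $l_{\mathcal C}$ be the number of leaves of the tree truncated at $\mathcal C$.

**Corollary 2.** *With probability at least $1-\delta$, for all deep cascades $f$, of any shape and size, and all cuts $\mathcal C$,*

$$
R(f)\le\widehat R_{S,\rho}(f)+\sum_{v\in\mathcal C}\frac{m_v^+}m+C\log(2m)\sum_{v\text{ kept}}\frac{m_v}{m}\frac{\widehat{\mathfrak R}_{S_v}(G_v)}{\rho_v}+C\sqrt{\frac{l_{\mathcal C}\log(2p)+\lambda}{m}} .
$$

*Proof.* First fix the tree and its families, and take $\mathcal C=\emptyset$. Use one stage per node, with parents before children, and let $\Sigma=\{-,+,\bot\}$. A history *reaches* $v$ if its symbols at the ancestors of $v$ are the signs leading to $v$.

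If the history does not reach $v$, stage $v$ emits $\bot$. Otherwise, let $s$ be $g_v(x)/\rho_v$ clipped to $[-1,1]$. The stage emits the sign of $s$ with probability $\sin^2(\pi s/2)$, and $\bot$ with the remaining probability. The loss is zero if a leaf is reached and emits the correct label, and one otherwise. Then $L_f$ lies between the indicator of an error and the indicator of a margin error.

For each point of $S_v$, at most one history of positive probability reaches $v$. For the other training points, none does. So at most three coordinates of the local set vary for each point of $S_v$, and no others vary. Each is a $\frac{\pi}{2\rho_v}$-Lipschitz function of $g(x_i)$. By contraction,
$$r(V_v)\le\frac{3\pi}{2\rho_v}\,m_v\widehat{\mathfrak R}_{S_v}(G_v),$$
and Corollary 1(a) applies.

For a general cut, replace each $v\in\mathcal C$ by a leaf with family $\{0\}$. Such a leaf always incurs loss one and has zero complexity. The replacement cannot decrease $L_f$, and it adds $m_v^+$ margin errors. Finally, there are at most $4^l(p+1)^{2l}$ choices of a tree with $l$ leaves and of its families. Assign to each the failure probability $\delta\,(8(p+1)^2)^{-l}$ and take a union bound. □

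For the unit ball of a kernel $K_v$, we have $m_v\widehat{\mathfrak R}_{S_v}(G_v)\le(\sum_{x\in S_v}K_v(x,x))^{1/2}$. Each SVM in a cascade is thus charged only for the kernel matrix of its own points.

For binary families, Corollary 2 recovers the explicit bound (8) of [8] up to the factor $C\log(2m)$. That bound charges each leaf the smaller of $m_k^+/m$ and a multiple of the total complexity of its path. Cut at the highest nodes all of whose leaves take the first option. Every kept node then lies on a path that is paid for in [8], and $m_v\widehat{\mathfrak R}_{S_v}\le m\widehat{\mathfrak R}_S$. There is no converse: a family can shatter half of $S$ and have VC-dimension one on $S_v$.

### 4.2 Node functions taking values in $\{-1,+1\}$

Take $\rho_v=1$. Let $d_v$ be the VC-dimension of $G_v$ *restricted to* $S_v$. Let $\Delta=\sum_vm_v/m$ be the average number of nodes visited by a training point.

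**Corollary 3.** *With probability at least $1-\delta$, for all $l$ and all such cascades with $l$ leaves, $|R(f)-\widehat R_S(f)|$ is at most*

$$
C\min\Bigg\{\log(2m)\sum_v\frac{m_v}m\widehat{\mathfrak R}_{S_v}(G_v),\ \ \sum_v\frac{\sqrt{d_vm_v}}m,\ \ \sqrt{\frac{\log(2+\Delta)\sum_vd_v}{m}}\Bigg\}+C\sqrt{\frac{l\log(2p)+\lambda}m}.
$$

*Proof.* In the encoding above, $L_f$ is now exactly the zero-one loss. Haussler's packing bound [12] states that a binary class of VC-dimension $d$ on $n$ points can be partitioned into $(2n/k)^{Cd}$ cells of Hamming diameter at most $k$, for $0<k\le n$. Hence $\log N(V_v,a)\le Cd_v\log(1+m_v/a^2)$, and $N(V_v,a)=1$ for $a^2\ge2m_v$. In particular, $\mathcal J(V_v)\le C\sqrt{d_vm_v}$. Apply Corollary 1 with the same union bound. □

For a fixed tree and fixed families, the union bound is unnecessary, and we obtain (1).

As an example, suppose that a complete tree with $l$ leaves splits the sample evenly, using families of VC-dimension $d$. The second term of the minimum is $O(\sqrt{ld/m})$. The corresponding sum in the explicit bound of [8] can be of order $l\log l\sqrt{d/m}$.

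The corollary also gives a model selection rule. Let $\operatorname{pen}(f)$ denote its bound, which depends only on the training sample. On the same event, any minimizer of $\widehat R_S(f)+\operatorname{pen}(f)$ has error at most $\inf_f[R(f)+2\operatorname{pen}(f)]$.

### 4.3 Randomized nodes

Let $\Sigma=\{0,1\}$, and let stage $t$ emit $1$ with probability $1/(1+e^{-\langle w,\Phi_t(z,u)\rangle})$, where $\|w\|\le\omega_t$. This covers stochastic binary networks. It also covers hierarchical mixtures of logistic experts, by setting $\Phi_t=0$ on histories that do not reach node $t$. Define the mean squared input norm observed in training by
$$\nu_t^2=\frac1m\sum_{i,u}P_f(u\mid z_i)\|\Phi_t(z_i,u)\|^2.$$
The square root of the logistic function is 1-Lipschitz, so contraction and Jensen's inequality give $r(V_t)\le2\omega_t\nu_t\sqrt m$. Corollary 1(a) then gives

$$
|R(f)-\widehat R_S(f)|\le\frac{C\log(2m)}{\sqrt m}\sum_t\omega_t\nu_t+C\sqrt{\frac\lambda m}.
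$$

The norms of successive stages are added, and no product over layers appears.

## 5 Lower Bound

We now show that the factor $\log m$ is necessary, even for the topology used in the algorithms of [8], where every internal node has a leaf child.

**Theorem 3.** *For every sufficiently large $m$, there are a distribution and a tree of this topology, with $O(\log m)$ nodes and fixed binary families, such that with probability at least $1/2$ some cascade $f$ satisfies*

$$
\sum_v\frac{m_v}m\widehat{\mathfrak R}_{S_v}(G_v)\le Cm^{-3/8}\qquad\text{and}\qquad R(f)-\widehat R_S(f)\ge c\,m^{-3/8}\log m .
$$

The remainder terms in (1) and in Corollaries 2 and 3 are $o(m^{-3/8})$ here. So their factor $\log(2m)$ cannot be replaced by $o(\log m)$. In the construction, the cascade overfits equally at $\Theta(\log m)$ scales, while each node hides most of these scales from the next.

*Proof.* Let $K=\lfloor\frac18\log_2m\rfloor$, $d_0=0$, and $d_s=4^{K+s}$ for $s\in[1,K]$. A labeled point consists of three independent parts:

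- a *level*, equal to $s\in[1,K]$ with probability $2^{-s}$, and to $0$ otherwise;
- tables $a_n\colon\{0,1\}^{d_n}\to\{0,1\}$ for $n\in[1,K]$, with independent uniform entries;
- a uniform label $y\in\{\pm1\}$.

The input $x$ consists of the level and the tables. For $w\in\{0,1\}^{d_K}$, let $w^n$ denote its first $d_n$ bits. For $j\in[0,K]$ and $x$ of level $s$, define

$$
F_j^w(x)=\prod_{n=1}^{s-j}a_n(w^n),
$$

where an empty product equals one. Thus $F_0^w\le F_1^w\le\dots\le F_K^w=1$.

The internal nodes form a path $v_{K-1},\dots,v_0$, and $v_j$ has the family $\{2F_j^w-1\}_w$. A negative answer leads to a leaf fixed to $-1$. A positive answer at $v_0$ leads to a leaf fixed to $+1$. Let $f_w$ use the same $w$ at every node. It sends $x$ to $v_j$ exactly when $F_{j+1}^w(x)=1$, and it predicts $2F_0^w(x)-1$.

*The gap.* Since $R(f_w)=1/2$,
$$m\big(R(f_w)-\widehat R_S(f_w)\big)=\sum_iy_i\big(F_0^w(x_i)-\tfrac12\big).$$
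The term $-\frac12\sum_iy_i$ and the contribution of level $0$ have mean zero and do not depend on $w$. The contribution of level $s$ depends only on $w^s$. Choose $w^1,\dots,w^K$ in order, each extending the previous one and maximizing the contribution of its level.

Let $N_s$ count the points of level $s$ with $a_n(w^n)=1$ for all $n<s$. The prefix $w^{s-1}$ depends only on points of lower levels, so $N_s$ is binomial with parameters $m$ and $2\cdot4^{-s}$. With probability at least $1/2$, we have $N_s\ge m4^{-s}\ge d_s$.

There are $2^{d_s-d_{s-1}}$ extensions of $w^{s-1}$. Up to a common term of mean zero, their contributions are independent, and each is half a sum of $N_s$ uniform signs. The maximum of $2^d$ independent sums of $N$ signs has nonnegative mean, and by the standard binomial tail estimate this mean is at least $c\sqrt{Nd}$ when $1\le d\le N$. Each level therefore contributes at least $c\sqrt{m4^{-s}d_s}=c2^K\sqrt m$ in expectation. By McDiarmid's inequality, with probability at least $3/4$,

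$$
\max_w\big[R(f_w)-\widehat R_S(f_w)\big]\ge\frac{cK2^K-1}{\sqrt m}. \tag{10}
$$

*The complexities.* For $w'\ne w$, let $k$ be the least index with $w'^k\ne w^k$. Let $k\le n\le K-j$. For a point of level $n+j$, the product $F_{j+1}^wF_j^{w'}$ involves $(n-1)+(n-k+1)$ distinct table entries. Hence

$$
\Pr\big[\text{level}=n+j\ \text{ and }\ F_{j+1}^wF_j^{w'}=1\big]=2^{-j}4^{-n}2^{-(n-k)}\ge8^{-K}.
$$

There are at most $K^24^{16^K}$ such events. By Chernoff's bound, the sample count of each exceeds twice its mean with probability at most $\exp(-32^K/3)$. For large $m$, with probability at least $3/4$, no count does. Assume this from now on.

Fix $w$ and $j$. We must bound $r$ for the set of vectors $(F_{j+1}^w(x_i)F_j^{w'}(x_i))_i$ indexed by $w'$. Group the $w'$ by the value of $k$, with one more group for $w'=w$.

Within group $k$, the coordinates of level less than $k+j$ do not vary. On level $n+j$ with $n\ge k$, there are at most $2^{d_n}$ distinct vectors, each of squared norm at most $2m\,2^{-j}4^{-n}2^{-(n-k)}$. The finite class bound $r(V)\le\max_{v\in V}\|v\|\sqrt{2\log|V|}$ shows that the group has Rademacher average at most

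$$
\sum_{n\ge k}2^{K+1}\sqrt m\;2^{-j/2}2^{-(n-k)/2}\le7\cdot2^{K-j/2}\sqrt m .
$$

The supremum over each group has variance at most $m$, by the Efron–Stein inequality. Taking the maximum over the $K+1$ groups thus adds at most $\sqrt{(K+1)m}$. The leaves have zero complexity. So for every $w$,

$$
\sum_vm_v\widehat{\mathfrak R}_{S_v}(G_v)\le2\sum_{j=0}^{K-1}\Big(7\cdot2^{K-j/2}\sqrt m+\sqrt{(K+1)m}\Big)\le C2^K\sqrt m. \tag{11}
$$

Inequalities (10) and (11) hold together with probability at least $1/2$. Since $m^{1/8}/2\le2^K\le m^{1/8}$, the theorem follows. □

## 6 Conclusion

A cascade of any depth can be analysed one stage at a time, on the training inputs that each stage actually receives. In terms of Rademacher complexity, the worst-case price of this decomposition is exactly of order $\log m$. A complex family is therefore safe whenever it is simple on the points routed to it, whether those points are few or many. We have not optimized the constants, so a practical algorithm based on these penalties would need to calibrate their scale, as is done in [8].
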